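# How Many Visits Does the Deep Partial Linear Cox Model Need? Minimax Rates for Randomized Trials with Scheduled Follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in the partial linear Cox model with a deep network component has been justified when the nonparametric effect is estimable at a rate $\delta_n=o(n^{-1/4})$. We study a randomized binary treatment and failure times that are interval-censored by a fixed number $K$ of scheduled visits. For every composite Hölder class, we construct an estimator of the log hazard ratio with error $O(n^{-1/2}+\delta_n^{K+1})$. It is asymptotically normal, with an explicit standard error, when $n\delta_n^{2K+2}\to0$. The rate is minimax, without logarithmic factors, if two components of the hardest layer can act on disjoint inputs and be joined by a link of smoothness at most one. For all classes satisfying the usual width condition, we determine to within one the least number of visits that permits root-$n$ estimation. Both values occur.

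*Keywords:* deep neural network; partial linear Cox model; interval-censoring; minimax rate; frailty

## 1 Introduction

Many trials examine their participants at a few times fixed by the protocol. An event such as disease progression or cognitive impairment is then known only to lie between two visits. A common target is the hazard ratio of the treatment, conditional on baseline risk factors. Prentice and Gloeckler (1978), Finkelstein (1986) and Huang (1996) developed Cox regression for grouped and interval-censored data when these factors act linearly.

Randomization does not protect the conditional hazard ratio from a poor model for the risk factors. Their unexplained effect acts as a frailty and attenuates the estimate (Gail, Wieand and Piantadosi, 1984). Deep ReLU networks offer a flexible model, since their rate $\delta_n$ on composite Hölder classes depends only on intrinsic dimensions (Schmidt-Hieber, 2020). Zhong, Mueller and Wang (2022) used them in the partial linear Cox model under right censoring, and Zhou, Zhang and Yu (2023) under interval-censoring. Both normality theorems assume $n\delta_n^4\to0$. This condition already excludes a general Lipschitz function of two variables.

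The theory of Zhou et al. assumes continuous examination times, but their simulation uses a randomized binary covariate and a grid of visits. In its additive scenario, the network estimate is biased towards zero, and nominal 95% intervals have coverage between 82% and 87% at $n=1000$. This raises the question of how much of the nuisance error must reach the hazard ratio in such a design.

Several lines of work go below the $n^{-1/4}$ barrier. Higher-order influence functions do so for Hölder classes (Robins et al., 2008, 2009). Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use higher-order orthogonal equations in partial linear regression, assuming nuisance rates in norms stronger than $L_2$. Bonhomme, Jochmans and Weidner (2024) construct such equations in likelihood models, and note that discrete outcomes limit their order. Sharp rates for black-box learners are now known in partial linear regression (Gu et al., 2026; Hu and Simchi-Levi, 2026), but there randomization alone gives the root-$n$ rate. To our knowledge, the best possible rate for a Cox hazard ratio under scheduled visits has not been determined.

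In this paper, we show that the number of visits enters the exponent of this rate. First, with $K$ visits the hazard ratio is estimable at rate $n^{-1/2}+\delta_n^{K+1}$ over every composite class, and normal inference is valid when $n\delta_n^{2K+2}\to0$. The required $L_{K+1}$ nuisance rate is proved, for an arbitrary covariate distribution. Second, the rate cannot be improved on a family of classes that includes two-block additive models with an unknown Lipschitz link. Third, under a width condition, a class of smoothness-to-dimension ratio $\gamma$ needs either $\lceil1/(2\gamma)\rceil$ visits or one fewer for root-$n$ estimation. Two classes with the same $\delta_n$ can need different numbers.

Section 2 describes the model. Section 3 gives the estimator and the theorems. Section 4 applies them to the planning of follow-up, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

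## 2 Model and Likelihood

Let $X\in\{0,1\}$ be the treatment and $Z\in[0,1]^r$ the risk factors. The failure time $T$ has conditional survival function
$$
S(t\mid X,Z)=\exp\{-\Lambda(t)e^{\beta X+g(Z)}\},\tag{1}
$$
where $\beta$, $\Lambda$ and $g$ are unknown. We write $\theta=e^\beta$ and $W=e^{g(Z)}$. We do not centre $g$, because moving a constant between $g$ and $\log\Lambda$ does not affect $\beta$.

Visits are scheduled at $t_1<\dots<t_K$. Put $t_0=0$, $t_{K+1}=\infty$ and $\Lambda_k=\Lambda(t_k)$, so that $\Lambda_0=0$. Let $A_k$ indicate attendance at visit $k$, and let $Y_k=1\{T>t_k\}$. The vector $A=(A_1,\dots,A_K)$ is independent of $T$ given $(X,Z)$. We observe $n$ independent copies of
$$
O=(X,Z,A_1,A_1Y_1,\dots,A_K,A_KY_K).
$$
Equivalently, we observe the covariates, the attendance record and the interval $(U,V]$ that brackets $T$. Up to a factor free of $(\beta,\Lambda,g)$, the likelihood of $O$ is $S(U\mid X,Z)-S(V\mid X,Z)$. The design enters our estimator through
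$$
e_{xk}(z)=P(X=x,A_k=1\mid Z=z).
$$

Fix $M>\max(2,K)$. The Hölder-$\alpha$ norm of a function is the largest of the sup norms of its derivatives of order less than $\alpha$ and the Hölder seminorms, with exponent $\alpha-\lceil\alpha\rceil+1$, of its derivatives of order $\lceil\alpha\rceil-1$.

The composite class $\mathcal H$ consists of the functions $g=g_q\circ\dots\circ g_0$ with the following properties. The layer $g_l$ is defined on $[-1,1]^{d_l}$, with $d_0=r$. It maps into $[-1,1]^{d_{l+1}}$ if $l<q$, and into $\mathbb R$ if $l=q$. Each coordinate of $g_l$ depends on at most $\tilde d_l\le d_l$ variables and has Hölder-$\alpha_l$ norm at most $M$. Following Schmidt-Hieber (2020), put
$$
\lambda_l=\prod_{l'>l}\min(\alpha_{l'},1),\qquad \gamma=\min_l\frac{\alpha_l\lambda_l}{\tilde d_l},\qquad \delta_n=n^{-\gamma/(2\gamma+1)}.
$$
A layer attaining the minimum is called a *hardest layer*.

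Changing each layer $g_l$ by at most $\eta_l\le1$ changes $g$ by $O(\sum_l\eta_l^{\lambda_l})$. A Hölder-$\alpha$ ball in $d$ variables has sup-norm $\eta$-entropy $O(\eta^{-d/\alpha})$ (Kolmogorov and Tikhomirov, 1961). Hence
$$
\log N(\epsilon,\mathcal H,\|\cdot\|_\infty)\le C\epsilon^{-1/\gamma},\qquad 0<\epsilon\le1.\tag{2}
$$
Throughout, $c$ and $C$ denote positive constants that depend only on $K$, $M$ and the parameters of $\mathcal H$.

## 3 Estimation and asymptotic properties

We use $n_1=\lfloor n/2\rfloor$ subjects to learn a risk score and the other $N=n-n_1$ to estimate $\beta$.

**Step 1: a risk score.** The target is $f(z)=S(t_1\mid0,z)$. An $L_2$ guarantee does not suffice here, because it permits errors of order one on a set of probability $\delta_n^2$. We therefore fit $f$ at several accuracies and let each fit constrain the next.

Let $\epsilon_j=2^{-j}$ for $0\le j\le J=\lceil\log_2(1/\delta_n)\rceil$. By (2), there is a finite class $\mathcal F_j$ of $[0,1]$-valued functions, with $\log|\mathcal F_j|\le C\epsilon_j^{-1/\gamma}$, that approximates within $\epsilon_j$ in sup norm every $f$ allowed by the conditions below. Its members may be chosen to be deep ReLU networks; only these two properties are used. Define
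$$
\tau_j(v)=\operatorname{sign}(v)(|v|-2\epsilon_j)_+,
$$
$$
Q_j(\varphi,\varphi')=\frac1{n_1}\sum_{i\le n_1}(1-X_i)A_{i1}\Big\{Y_{i1}-\frac{\varphi(Z_i)+\varphi'(Z_i)}2\Big\}\tau_j\{\varphi'(Z_i)-\varphi(Z_i)\},
$$
and let
$$
\hat f_j\in\arg\min_{\varphi\in\mathcal F_j}\max_{\varphi'\in\mathcal F_j}Q_j(\varphi,\varphi').\tag{3}
$$
If $\tau_j$ were the identity, this would be least squares. Put $\tilde f_0=\hat f_0$, and let $\tilde f_j(z)$ be the point of $[\tilde f_{j-1}(z)-12\epsilon_j,\ \tilde f_{j-1}(z)+12\epsilon_j]$ nearest to $\hat f_j(z)$. The score is $\tilde f=\tilde f_J$. The min–max form of (3) follows estimation by pairwise tests (Baraud, Birgé and Sart, 2017), and the comparison across scales is in the spirit of Lepski (1990).

**Step 2: stratification.** Divide $[0,1]$ into $2^J$ equal intervals and stratify the second subsample by $\tilde f(Z)$, as with a prognostic score (Hansen, 2008). Given working design probabilities $\hat e_{xk}$, put
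$$
\omega_{xk}=\frac{1\{X=x\}A_k}{\hat e_{xk}(Z)},\qquad R=\big((\omega_{xk})_{x,k},\ (\omega_{xk}Y_k)_{x,k}\big)\in\mathbb R^{4K}.
$$
Let $N_b$ be the size of stratum $b$, and let $\bar R_b=(\bar u_b,\bar v_b)$ be its sample mean of $R$. The entrywise ratio $\bar v_b/\bar u_b$ estimates the $2K$ survival probabilities of the stratum.

**Step 3: extrapolation.** For a vector $S=(S_{xk})$, write $H_{xk}=-\log S_{xk}$ and define
$$
\Psi(S)=\sum_{k=1}^K\frac{H_{1k}}{H_{0k}}\prod_{k'\ne k}\frac{H_{0k'}}{H_{0k'}-H_{0k}}.\tag{4}
$$
This extrapolates the ratio of cumulative hazards to zero cumulative hazard, where frailty has not yet selected the survivors. The use of time zero is classical for mixed proportional hazards (Elbers and Ridder, 1982; Horowitz, 1999).

To guard against degenerate strata, let $\mathcal S$ be the compact set of vectors $(E\exp\{-\Lambda_k\theta^xW\})_{x,k}$, where $(\beta,\Lambda)$ satisfies (C1) below and $W$ has any law on $[e^{-M},e^M]$. On $\mathcal S$, the numbers $0,H_{01},\dots,H_{0K}$ are separated by at least $e^{-M}/M$, so $\Psi$ is smooth near $\mathcal S$. With entrywise products, put
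$$
\mathcal R=\{(u,uS):u\in[1/M,M]^{2K},\ S\in\mathcal S\}.
$$
Fix a smooth, compactly supported $\Phi$ such that $\Phi(u,v)=\Psi(v/u)$ near $\mathcal R$. Summing over nonempty strata, define
$$
\hat\theta_n=\sum_b\frac{N_b}N\Phi(\bar R_b),\qquad \hat\beta_n=\log\max(\hat\theta_n,e^{-M-1}),
$$
$$
\hat\sigma_n^2=\frac1N\sum_b\sum_{i\in b}\{\nabla\Phi(\bar R_b)^T(R_i-\bar R_b)\}^2.
$$

The upper bounds use four conditions. The distribution of $Z$ is unrestricted.

**Condition (C1).** $|\beta|\le M$, $\Lambda_K\le M$, and $\Lambda_k-\Lambda_{k-1}\ge1/M$ for $1\le k\le K$.

**Condition (C2).** $e_{xk}(z)\ge1/M$ for all $x,k,z$.

**Condition (C3).** $g\in\mathcal H$.

**Condition (C4).** The functions $\hat e_{xk}$ take values in $[1/M,1]$, depend at most on the first subsample, and satisfy $E\operatorname{Var}_Z\{e_{xk}(Z)/\hat e_{xk}(Z)\}\le\rho_n^2$.

We have $\rho_n=0$ if the design is known and $\hat e=e$. We also have $\rho_n=0$, with $\hat e\equiv1$, if treatment and attendance are independent of $Z$. In an observational study, $\rho_n$ can be taken as $M$ times the largest root mean squared error of the $\hat e_{xk}$.

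**Theorem 1 (Convergence rate).** *Under (C1)–(C4),*
$$
E|\hat\beta_n-\beta|\le C\big(n^{-1/2}+\delta_n^{K+1}+\rho_n\delta_n\big).
$$

**Theorem 2 (Asymptotic normality).** *If $n\delta_n^{2K+2}\to0$ and $n\rho_n^2\delta_n^2\to0$, then, uniformly over the distributions satisfying (C1)–(C4),*
$$
\sqrt N\,e^{\hat\beta_n}(\hat\beta_n-\beta)/\hat\sigma_n\rightsquigarrow N(0,1).
$$

For the lower bounds we use an *ideal trial*: $Z$ is uniform, $X$ is an independent fair coin, and every visit is attended. Let
$$
\mathfrak M_n=\inf_{\tilde\beta}\sup E|\tilde\beta-\beta|
$$
be the minimax risk in this trial over (C1) and (C3). Missed visits only discard information, so the lower bounds also hold under any fixed non-informative attendance mechanism.

**Condition (C5).** Some hardest layer $l^*$ satisfies $d_0,\dots,d_{l^*}\ge\tilde d_{l^*}$.

**Condition (C6).** Some hardest layer $l^*<q$ satisfies $d_0,\dots,d_{l^*}\ge2\tilde d_{l^*}$ and $\tilde d_{l^*+1}\ge2$, and $\alpha_l\le1$ for some $l>l^*$.

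Condition (C5) follows from the width condition in the regression lower bound of Schmidt-Hieber (2020). Condition (C6) lets two hardest components act on disjoint inputs, be averaged, and pass through a link of smoothness at most one.

**Theorem 3 (Minimax rate).** *Under (C6),*
$$
\mathfrak M_n\asymp n^{-1/2}+\delta_n^{K+1}.
$$
*In particular, uniform root-$n$ estimation in the ideal trial is possible if and only if $n\delta_n^{2K+2}=O(1)$, that is, $2K\gamma\ge1$.*

**Theorem 4 (General classes).**

*(a) Under (C5), if $2(K+1)\gamma<1$, then for large $n$*
$$
\mathfrak M_n\ge c\,n^{-2(K+1)\gamma/\{2(K+1)\gamma+1\}},
$$
*and hence $\sqrt n\,\mathfrak M_n\to\infty$.*

*(b) Let $\mathcal H$ be a plain Hölder ball, with $q=0$, $\tilde d_0=r$ and $\alpha_0\le1$. Assume (C1)–(C3), and that the $e_{xk}$ are known or constant. If $2(K+1)\gamma>1$, then some estimator satisfies $E|\tilde\beta-\beta|\le Cn^{-1/2}$.*

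Theorems 1, 3 and 4 immediately give the following.

**Corollary (Number of visits).** *Let $K^*$ be the least $K\ge1$ for which $\mathfrak M_n=O(n^{-1/2})$. Under (C5),*
$$
\lceil1/(2\gamma)\rceil-1\le K^*\le\lceil1/(2\gamma)\rceil.
$$
*The upper value is attained under (C6). The lower value is attained by the balls in Theorem 4(b) when $1/(2\gamma)>1$ is not an integer.*

A count explains the exponent. A stratum supplies $2K$ probabilities. The baseline uses $K$ of them and $\beta$ uses one. The other $K-1$ absorb the cumulants of orders $2,\dots,K$ of the residual frailty, so the first cumulant left over has order $K+1$. Under (C6), the class is rich enough to hide a frailty as large as $\delta_n$ itself.

## 4 Application to the planning of follow-up

Consider an additive model with an unknown link, in the spirit of Horowitz and Mammen (2007):
$$
g(z)=\phi\big[\{f_1(z_1,\dots,z_5)+f_2(z_6,\dots,z_{10})\}/2\big],
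$$
where $\phi$, $f_1$ and $f_2$ are Lipschitz. The corresponding class has $\tilde d=(5,2,1)$ and $\alpha=(1,2,1)$. It satisfies (C6), with $\gamma=1/5$ and $\delta_n=n^{-1/7}$. A single Lipschitz function of five variables has the same $\delta_n$. Neither class satisfies $n\delta_n^4\to0$. Their minimax risks have the following orders.

| Visits | Additive model with link | One Lipschitz function |
|---|---|---|
| $K=1$ | $n^{-2/7}$ | between $n^{-4/9}$ and $n^{-2/7}$ |
| $K=2$ | $n^{-3/7}$ | $n^{-1/2}$ |
| $K\ge3$ | $n^{-1/2}$ | $n^{-1/2}$ |

Thus the accuracy with which $g$ can be estimated does not by itself determine the number of visits needed.

With ten visits that are missed independently at random, as in the simulation of Zhou et al. (2023), Theorem 2 requires only $\delta_n=o(n^{-1/22})$. This covers a general Lipschitz function of up to nineteen covariates.

## 5 Conclusion

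In a randomized trial with $K$ scheduled visits, the nuisance rate need enter the error of the hazard ratio only through $\delta_n^{K+1}$. Under (C6), this term is unavoidable. For those classes, the familiar exponent $1/4$ is the correct threshold with one visit, and it becomes $1/(2K+2)$ with $K$ visits.

The results concern rates for fixed $K$, and we do not claim semiparametric efficiency. The weights in (4) can be large, so it may be preferable to use only as many visits as Theorem 2 requires. Like the network likelihood estimator, (3) is a global optimizer, for which we give no fast algorithm. For classes that fail (C6), the exact rate below the root-$n$ threshold is not determined here.

## Supplementary Material

### S.1 Two lemmas for the upper bounds

**Lemma 1.** *Assume (C1)–(C3), and let $Z$ be independent of the first subsample. For each fixed $p\ge2$,*
$$
E|\tilde f(Z)-f(Z)|^p\le C_p(\delta_n^p+n^{-1}\log n).
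$$

*Proof.* Fix $j$ and choose $\varphi^*\in\mathcal F_j$ with $\|\varphi^*-f\|_\infty\le\epsilon_j$. For $\varphi\in\mathcal F_j$, put $\tau=\tau_j(\varphi-\varphi^*)$ and $v(\varphi)=E\{e_{01}(Z)\tau(Z)^2\}$. Let $\zeta$ be one summand of $Q_j(\varphi^*,\varphi)$. Where $\tau\ne0$, we have $|\varphi-\varphi^*|=|\tau|+2\epsilon_j$. Therefore
$$
E\zeta\le E\big[e_{01}(\epsilon_j-|\varphi-\varphi^*|/2)|\tau|\big]=-v(\varphi)/2,\qquad |\zeta|\le1,\qquad E\zeta^2\le v(\varphi).
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $Ee^{\zeta/4}\le e^{-v(\varphi)/16}$. Thus
$$
\Xi=\max_\varphi\{Q_j(\varphi^*,\varphi)+v(\varphi)/4\}
$$
satisfies $Ee^{n_1\Xi/4}\le|\mathcal F_j|$, and so $E\Xi\le4\log|\mathcal F_j|/n_1$.

The antisymmetry of $Q_j$ and (3) give
$$
v(\hat f_j)/4\le\Xi+Q_j(\hat f_j,\varphi^*)\le\Xi+\max_\varphi Q_j(\varphi^*,\varphi)\le2\Xi.
$$
If $|\hat f_j-f|>4\epsilon_j$, then $|\tau_j(\hat f_j-\varphi^*)|>\epsilon_j$. By (C2) and Markov's inequality,
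$$
P\{|\hat f_j(Z)-f(Z)|>4\epsilon_j\}\le Cn^{-1}\epsilon_j^{-2-1/\gamma}.\tag{5}
$$

At a point $z$, let $j$ be the first index with $|\hat f_j(z)-f(z)|>4\epsilon_j$. Necessarily $j\ge1$. Before this index, consecutive fits satisfy $|\hat f_{j'}-\hat f_{j'-1}|\le12\epsilon_{j'}$, so $\tilde f_{j-1}(z)=\hat f_{j-1}(z)$. All later moves add up to at most $24\epsilon_j$. Hence $|\tilde f(z)-f(z)|\le32\epsilon_j$. If there is no such index, the error is at most $4\epsilon_J$. By (5),
$$
E|\tilde f(Z)-f(Z)|^p\le C_p\Big(\epsilon_J^p+n^{-1}\sum_{j\le J}\epsilon_j^{p-2-1/\gamma}\Big).
$$
We have $\epsilon_J\asymp\delta_n$ and $n^{-1}=\delta_n^{2+1/\gamma}$. The last term is therefore $O(\delta_n^p)$ if $p<2+1/\gamma$, and $O(n^{-1}\log n)$ otherwise. ∎

**Lemma 2.** *Assume (C1). Let $W$ take values in $[e^{-M},e^M]$, and put $S_{xk}=E\exp(-\Lambda_k\theta^xW)$. Then*
$$
|\Psi(S)-\theta|\le C\,E|W-EW|^{K+1}.
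$$

*Proof.* Put $\eta=(E|W-EW|^{K+1})^{1/(K+1)}$ and $H(u)=-\log Ee^{-uW}$. Then $H(0)=0$ and $e^{-M}\le H'\le e^M$.

Up to sign, $H^{(j)}(u)$ is the $j$th cumulant of $W$ under the law tilted by $e^{-uW}/Ee^{-uW}$. This density is bounded by $C$ for $0\le u\le Me^M$. For $j\ge2$, the cumulant is a polynomial of weighted degree $j$ in the tilted moments of $W-EW$. Hence, on this range of $u$,
$$
|H^{(j)}(u)|\le C\eta^j,\qquad 2\le j\le K+1.
$$

Define $F(y)=H\{\theta H^{-1}(y)\}$ on $[0,H_{0K}]$. Then $F(0)=0$ and $F(H_{0k})=H_{1k}$. With $u=H^{-1}(y)$, we have $F'(y)=\theta H'(\theta u)/H'(u)$, so $F'(0)=\theta$.

For $j\ge2$, $F^{(j)}$ is a finite linear combination of terms of the following form: a monomial in $\theta$, $H'(\theta u)$ and $1/H'(u)$, times a nonempty product of derivatives $H^{(j_s)}$ at $u$ or $\theta u$, where $j_s\ge2$ and $\sum_s(j_s-1)=j-1$. This follows by induction, because differentiation either raises one $j_s$ by one or creates a factor $H''$. In each term $\sum_sj_s\ge j$. As $\eta$ is bounded, $|F^{(K+1)}|\le C\eta^{K+1}$.

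Let $P$ be the polynomial of degree at most $K$ that interpolates $F$ at $0,H_{01},\dots,H_{0K}$. Lagrange's formula for $P(y)/y$ gives $P'(0)=\Psi(S)$. The interpolation remainder satisfies
$$
|F(y)-P(y)|\le\frac{\sup|F^{(K+1)}|}{(K+1)!}\,y\prod_k|y-H_{0k}|.
$$
Divide by $y$ and let $y\downarrow0$. ∎

### S.2 Proofs of Theorems 1, 2 and 4(b)

*Proof of Theorem 1.* Condition on the first subsample. For a stratum of probability $p_b>0$, put
$$
\mu_b=E(R\mid b)=(u_b,v_b),\qquad S_{b,xk}=E\{S(t_k\mid x,Z)\mid b\},\qquad \mu_b^\circ=(u_b,u_bS_b)\in\mathcal R.
$$
Also put $V_{b,p}=E\{|W-E(W\mid b)|^p\mid b\}$.

The variable $W=-\log f(Z)/\Lambda_1$ is a Lipschitz function of $f(Z)$, and $\tilde f$ varies by at most $\epsilon_J$ in a stratum. Comparing two independent draws from the stratum gives
$$
V_{b,p}\le C_p\{E(|\tilde f-f|^p\mid b)+\epsilon_J^p\}.
$$
By Lemma 1, $E\sum_bp_bV_{b,p}\le C_p(\delta_n^p+n^{-1}\log n)$.

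Since $A$ and $T$ are conditionally independent,
$$
v_{b,xk}-u_{b,xk}S_{b,xk}=\operatorname{Cov}\{e_{xk}(Z)/\hat e_{xk}(Z),\ S(t_k\mid x,Z)\mid b\}.
$$
The second argument is Lipschitz in $W$. The Cauchy–Schwarz inequality and (C4) therefore give
$$
E\sum_bp_b|\mu_b-\mu_b^\circ|\le C\rho_n\delta_n.\tag{6}
$$
Now $\Phi$ is Lipschitz and $\Phi(\mu_b^\circ)=\Psi(S_b)$. By Lemma 2,
$$
E\sum_bp_b|\Phi(\mu_b)-\theta|\le C(\delta_n^{K+1}+n^{-1}\log n+\rho_n\delta_n).\tag{7}
$$

For subject $i$ in stratum $b$, put $\psi_i=\nabla\Phi(\mu_b)^T(R_i-\mu_b)$. Taylor's formula gives
$$
\hat\theta_n-\theta=\frac1N\sum_i\psi_i+\sum_b\frac{N_b}N\{\Phi(\mu_b)-\theta\}+O\Big(\sum_b\frac{N_b}N|\bar R_b-\mu_b|^2\Big).\tag{8}
$$
Given the first subsample, the $\psi_i$ are independent, identically distributed, bounded and centred. The expected absolute value of the second term is bounded by (7). Given the stratum labels, $E|\bar R_b-\mu_b|^2\le C/N_b$. The last term thus has expected absolute value at most $C2^J/N\le C/(n\delta_n)=o(n^{-1/2})$. Finally, $|\hat\beta_n-\beta|\le C|\hat\theta_n-\theta|$. ∎

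*Proof of Theorem 2.* Under the stated rates, the last two terms of (8) are $o_P(n^{-1/2})$ uniformly. Let $\sigma_n^2$ be the variance of $\psi_i$ given the first subsample. We first bound it below.

Write $\dot\Phi$ for the derivative of $\Phi$ in the coordinate $v_{11}$. On $\mathcal R$,
$$
|\dot\Phi|=\frac1{v_{11}H_{01}}\prod_{k>1}\frac{H_{0k}}{H_{0k}-H_{01}}\ge c.
$$
Given $(X,Z,A)$ with $X=A_1=1$, the events $T\le t_1$ and $t_1<T\le t_2$ each have probability at least $c$. The values of $\psi$ on these events differ by $\dot\Phi(\mu_b)/\hat e_{11}(Z)$. By (C2) and (6),
$$
\sigma_n^2\ge c\sum_bp_b\dot\Phi(\mu_b)^2\ge c-o_P(1).
$$
The Berry–Esseen theorem now gives a uniform normal limit for $\sum_i\psi_i/(\sqrt N\sigma_n)$. Moreover,
$$
E\Big|\hat\sigma_n^2-\frac1N\sum_i\psi_i^2\Big|\le\frac CN\,E\sum_b\sqrt{N_b}\le C(2^J/N)^{1/2}\to0,
$$
and $N^{-1}\sum_i\psi_i^2-\sigma_n^2=O_P(n^{-1/2})$. The delta method completes the proof. ∎

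*Proof of Theorem 4(b).* Use all $n$ subjects, with $\hat e=e$ if the design is known and $\hat e\equiv1$ if it is constant. Take as strata the $m^r$ cubes of side $1/m$, where $m=\lceil n^{1/\{2(K+1)\alpha_0\}}\rceil$. Then $\mu_b=\mu_b^\circ$, and Lemma 2 gives
$$
|\Phi(\mu_b)-\theta|\le Cm^{-\alpha_0(K+1)}\le Cn^{-1/2}.
$$
Since $2(K+1)\gamma>1$, we have $n/m^r\ge cn^\kappa$ for some $\kappa>0$. Retain the cubes with $N_b\ge n/(2m^r)$. They contain at least $n/2$ subjects. We argue conditionally on the cube labels.

We remove the bias in each cube by the generalized jackknife (Schucany, Gray and Owen, 1971). Fix an integer $\ell\ge1/(2\kappa)$, and let $\bar R_{b,s}$ be the mean of the first $s$ observations in cube $b$. Its central moments of positive order are polynomials in $1/s$ without constant term, and $E|\bar R_{b,s}-\mu_b|^{2\ell}\le Cs^{-\ell}$. Taylor's formula gives
$$
E\Phi(\bar R_{b,s})=\Phi(\mu_b)+\sum_{j=1}^{\ell-1}a_{bj}s^{-j}+O(s^{-\ell}),
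$$
where the $a_{bj}$ do not depend on $s$.

Solve the Vandermonde system $\sum_{h=1}^\ell w_hh^{-j}=1\{j=0\}$, $0\le j<\ell$. With $s=\lfloor N_b/\ell\rfloor$, put $\tilde\theta_b=\sum_hw_h\Phi(\bar R_{b,hs})$. This has bias $O(n^{-1/2})$ for $\theta$ and variance $O(1/N_b)$. The $\tilde\theta_b$ are independent, so their average with weights proportional to $N_b$ has mean squared error $O(1/n)$. Take its truncated logarithm as before. ∎

### S.3 Two frailties that give the same visit data

The lower bounds combine moment matching (Lepski, Nemirovski and Spokoiny, 1999) with Le Cam's method. Suppose that two priors fix values of $\beta$ at distance $\Delta$, and that their mixture laws are within total variation $1/2$. Then $\mathfrak M_n\ge\Delta/4$. Taking $g=0$ and $\Delta=cn^{-1/2}$ already gives $\mathfrak M_n\ge cn^{-1/2}$.

Fix $(\beta^0,\Lambda^0)$ satisfying (C1) strictly, with $\beta^0\ne0$. Let $\xi$ be uniform on $[0,1]$, and let $a_0(v)=3+\cos(2\pi v)$. For a 1-periodic function $a$, let $\kappa_j(a)$ be the $j$th cumulant of $a(\xi)$. Given an integer $D\ge K+1$ and positive constants $c_1,\dots,c_D$, put
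$$
H_a(u)=u-\sum_{j=1}^Dc_j\kappa_j(a)\frac{(-\epsilon u)^j}{j!}.
$$

**Lemma 3.** *There is $\eta>0$ such that the following holds for all small $\epsilon>0$, with $\Delta=\eta\epsilon^{K+1}$ and $\beta^1=\beta^0+\Delta$. There are baseline values $\Lambda^1=\Lambda^0+O(\Delta)$ and a 1-periodic trigonometric polynomial $a_1$, of degree at most $D$ and with $1\le a_1\le5$, such that*
$$
H_{a_1}(\Lambda_k^1e^{\beta^1x})=H_{a_0}(\Lambda_k^0e^{\beta^0x})\qquad(x=0,1;\ 1\le k\le K),\tag{9}
$$
$$
\epsilon^j|\kappa_j(a_1)-\kappa_j(a_0)|\le C\Delta\qquad(1\le j\le D).\tag{10}
$$

*Proof.* First treat $\Delta$ and $\epsilon$ as free parameters. Consider the $2K$ equations
$$
H_{a_0}(\Lambda_k^1e^{\beta^1x})+\sum_{j=2}^{K+1}\nu_j(\Lambda_k^1e^{\beta^1x})^j=H_{a_0}(\Lambda_k^0e^{\beta^0x})
$$
in the $2K$ unknowns $(\Lambda^1,\nu)$. When $\Delta=0$, they are solved by $(\Lambda^0,0)$ for every $\epsilon$. At $\Delta=\epsilon=0$, a null vector $(\dot\Lambda,\dot\nu)$ of the Jacobian satisfies
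$$
\dot\Lambda_k+\sum_j\dot\nu_j(\Lambda_k^0)^je^{\beta^0x(j-1)}=0.
$$
Subtracting the equations for the two arms gives
$$
\sum_{j=2}^{K+1}\dot\nu_j\{e^{\beta^0(j-1)}-1\}(\Lambda_k^0)^j=0,\qquad 1\le k\le K.
$$
The $\Lambda_k^0$ are positive and distinct, and $\beta^0\ne0$. Thus $\dot\nu=0$, and then $\dot\Lambda=0$. The implicit function theorem gives a smooth solution with $|\Lambda^1-\Lambda^0|+|\nu|\le C|\Delta|$, uniformly in small $\epsilon$.

It remains to find $a_1$ such that
$$
\kappa_j(a_1)-\kappa_j(a_0)=-\frac{j!\,\nu_j}{c_j(-\epsilon)^j},\qquad 2\le j\le K+1,
$$
with the other cumulants up to order $D$ unchanged. For $\Delta=\eta\epsilon^{K+1}$, these changes are $O(\eta)$.

Take $a_1=a_0+\sum_{s=0}^{D-1}v_sa_0^s$. At $v=0$, the Jacobian of its first $D$ moments has entries $jE\,a_0(\xi)^{j-1+s}$. Up to row factors, this is a positive definite Hankel matrix. Moments and cumulants determine each other polynomially. The inverse function theorem therefore gives a solution $v=O(\eta)$ when $\eta$ is small. ∎

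In the next two proofs, $d=\tilde d_{l^*}$, $m$ is an integer, and
$$
\epsilon=c_*m^{-\gamma d}
$$
for a small constant $c_*$ that is chosen last. Since $m$ will grow as a power of $n$, we can fix $D$ so that $n\epsilon^{D+1}\to0$.

We use three facts to verify membership in $\mathcal H$.

- Coordinate projections and averages of two coordinates are allowed, subject to $\tilde d_l$, because $M>2$.
- The layers after $l$ can compute $v\mapsto v^{\lambda_l}$ on $[0,1]$. Each applies $|v|^{\alpha_{l'}}$ if $\alpha_{l'}<1$, and the identity otherwise.
- A function whose $j$th derivatives are $O(m^j)$ for $0\le j\le\lceil\alpha\rceil$ has Hölder-$\alpha$ norm $O(m^\alpha)$.

### S.4 Proof of Theorem 3

Theorem 1 gives the upper bound. It remains to show that $\mathfrak M_n\ge c\delta_n^{K+1}$. Take $m=\lceil n^{1/\{d(2\gamma+1)\}}\rceil$. Then $\epsilon\asymp\delta_n$ and $n\epsilon^2\le c_*^2m^d$. Apply Lemma 3 with all $c_j=1$.

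*The priors.* Let $B$ be a smooth function that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. With independent uniform variables $\xi_{s,\iota}$, put
$$
F_s(y)=\sum_{\iota\in\mathbb Z^d}\xi_{s,\iota}B(my-\iota),\qquad s=1,2.
$$
At every $y$, some weight $B(my-\iota)$ equals one. Hence $F_s(y)$ is exactly uniform modulo one. Let $y_1,y_2$ be the first two blocks of $d$ coordinates of $z$. Under hypothesis $h\in\{0,1\}$, use $(\beta^h,\Lambda^h)$ and
$$
g(z)=\log\big[1+\epsilon a_h\{F_1(y_1)+F_2(y_2)\}\big].
$$

*Membership.* The layers before $l^*$ pass on $(y_1,y_2)$. Layer $l^*$ computes $\epsilon'F_1$ and $\epsilon'F_2$, where $\epsilon'=cm^{-\alpha_{l^*}}$ makes their norms at most one. The next layer averages them. Let $l$ be the first layer after $l^*$ with $\alpha_l\le1$. The average $v$ is passed on to this layer, which applies
$$
v\mapsto\big[\log\{1+\epsilon a_h(2v/\epsilon')\}\big]^{1/\lambda_l}.
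$$
If $l=l^*+1$, the average and this map form a single layer. Since $1\le a_h\le5$, the map is $O(\epsilon^{1/\lambda_l})$ and its derivative is $O(\epsilon^{1/\lambda_l}/\epsilon')$. As $\gamma d=\alpha_{l^*}\alpha_l\lambda_l$, its Hölder-$\alpha_l$ norm is at most
$$
C\epsilon^{1/\lambda_l}(\epsilon')^{-\alpha_l}\le Cc_*^{1/\lambda_l}\le1.
$$
The remaining layers take the power $\lambda_l$. Thus $g\in\mathcal H$ for every realization.

*Comparison with independent frailties.* Let $p_h(o\mid x,w)$ be the probability of outcome interval $o$ when $X=x$ and $e^g=w$. It is smooth in $w$ and bounded below. Put
$$
\bar p_h(o\mid x)=E\,p_h\{o\mid x,1+\epsilon a_h(\xi)\},
$$
and let $\bar P_h$ be the corresponding law of one observation. Expanding the cumulant generating function gives
$$
-\log Ee^{-u\{1+\epsilon a_h(\xi)\}}=H_{a_h}(u)+O(\epsilon^{D+1})
$$
for bounded $u$. By (9), $\mathrm{TV}(\bar P_0^n,\bar P_1^n)\le Cn\epsilon^{D+1}\to0$.

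Let $\mathbb M_h$ be the mixture law of the sample under hypothesis $h$. We compare it with $\bar P_h^n$ by the second moment method (Ingster and Suslina, 2003). The function
$$
\pi_{xo}(v)=p_h\{o\mid x,1+\epsilon a_h(v)\}-\bar p_h(o\mid x)
$$
is 1-periodic, has mean zero, and has second derivative $O(\epsilon)$. Its $j$th Fourier coefficient is therefore $O(\epsilon/j^2)$ for $j\neq0$.

Let $(F_1',F_2')$ be an independent copy of $(F_1,F_2)$. Then
$$
1+\chi^2(\mathbb M_h,\bar P_h^n)=E(1+\Gamma)^n\le Ee^{n|\Gamma|},
$$
where
$$
\Gamma=\iint\sum_{x,o}\frac{\pi_{xo}\{F_1(y_1)+F_2(y_2)\}\,\pi_{xo}\{F_1'(y_1)+F_2'(y_2)\}}{2\bar p_h(o\mid x)}\,dy_1\,dy_2.
$$
Fourier expansion separates the two blocks:
$$
\Gamma=\sum_{j,j'\ne0}w_{jj'}G_{1,jj'}G_{2,jj'},\qquad G_{s,jj'}=\int_{[0,1]^d}e^{2\pi\mathrm i\{jF_s(y)+j'F_s'(y)\}}\,dy.
$$
The coefficients are nonrandom and satisfy $\sum|w_{jj'}|\le C\epsilon^2$.

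Each $G=G_{s,jj'}$ has mean zero, by uniformity modulo one. It depends on $O(m^d)$ independent variables. Changing one of them changes $G$ by $O(m^{-d})$, uniformly in $j$ and $j'$. The bounded differences inequality, applied to the real and imaginary parts, gives $P(|G|>v)\le4e^{-cm^dv^2}$. Hence $E\exp(c'm^d|G|^2)\le2$ for some constant $c'>0$.

Since $|G_1G_2|\le(|G_1|^2+|G_2|^2)/2$, the variable $n|\Gamma|$ is at most $Cc_*^2m^d$ times a convex combination of the $|G|^2$. For small $c_*$, Jensen's inequality gives
$$
Ee^{n|\Gamma|}\le2^{Cc_*^2/c'}.
$$
We can thus make $\mathrm{TV}(\mathbb M_h,\bar P_h^n)\le1/8$ for both $h$. Then $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le1/2$ for large $n$, and $\mathfrak M_n\ge\Delta/4\ge c\delta_n^{K+1}$. ∎

### S.5 Proof of Theorem 4(a)

As in Robins et al. (2009), we use more cells than subjects, so that only close neighbours can distinguish the hypotheses. Take $m=\lceil n^{2/[d\{2(K+1)\gamma+1\}]}\rceil$. Since $2(K+1)\gamma<1$, we have $m^d\ge n^{1+\kappa}$ for some $\kappa>0$.

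*The priors.* Put $p=\lceil\alpha_{l^*}\rceil$ and $L=pD+1$, and now let
$$
B(y)=\prod_{s=1}^d\cos^{2p}(\pi y_s/L)\,1\{|y_s|\le L/2\}.
$$
This function has bounded derivatives up to order $p$. For $1\le j\le D$, the function $\cos^{2pj}(\pi v/L)$ is a trigonometric polynomial of degree less than $L$ in $2\pi v/L$. Its sum over $L$ consecutive integer shifts is constant. Consequently,
$$
c_j=\sum_{\iota\in\mathbb Z^d}B(y-\iota)^j>0
$$
does not depend on $y$. Apply Lemma 3 with these constants.

Let $y$ denote the first $d$ coordinates of $z$. With independent uniform variables $\xi_\iota$, hypothesis $h$ uses $(\beta^h,\Lambda^h)$ and
$$
g(z)=\log\{1+\epsilon F(y)\},\qquad F(y)=\sum_\iota a_h(\xi_\iota)B(my-\iota).
$$
Because $c_1\le F\le5c_1$, the function $g^{1/\lambda_{l^*}}$ has Hölder-$\alpha_{l^*}$ norm at most $C\epsilon^{1/\lambda_{l^*}}m^{\alpha_{l^*}}$. This is at most one for small $c_*$. By (C5), the earlier layers can pass on $y$. Layer $l^*$ computes this function, and the later layers take its power $\lambda_{l^*}$. Thus $g\in\mathcal H$.

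*Distance between the mixtures.* Condition on all $(X_i,Z_i)$, whose law is the same under both hypotheses. Write $y_i$ for the first $d$ coordinates of $Z_i$, and join two subjects if $\|y_i-y_{i'}\|_\infty\le L/m$. Different connected components involve different $\xi_\iota$, so their outcomes are independent under each mixture.

Fix an integer $k_0>1/\kappa$. By counting trees on $k_0+1$ subjects, the probability that some component has more than $k_0$ members is at most $Cn(n/m^d)^{k_0}\to0$. The expected number of components with at least two members is at most $Cn^2/m^d$.

Let $\mathcal K_h$ be the cumulant generating function of $a_h(\xi)$. For a component $\mathcal C$ and indices $k_i\in\{0,\dots,K\}$, put $u_i=\Lambda_{k_i}^he^{\beta^hX_i}$. Under mixture $h$,
$$
-\log P(T_i>t_{k_i}\text{ for all }i\in\mathcal C)=\sum_{i\in\mathcal C}u_i-\sum_\iota\mathcal K_h\Big\{-\epsilon\sum_{i\in\mathcal C}u_iB(my_i-\iota)\Big\}.\tag{11}
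$$

For a single subject, (11) equals $H_{a_h}(u_i)+O(\epsilon^{D+1})$. By (9), its values under the two hypotheses differ by $O(\epsilon^{D+1})$.

For a component of size at most $k_0$, the sum over $\iota$ has a bounded number of nonzero terms. The $u_i$ differ by $O(\Delta)$ between the hypotheses. By (10), $\mathcal K_1(\epsilon v)-\mathcal K_0(\epsilon v)=O(\Delta)$ for bounded $v$. Hence the two values of (11) differ by $O(\Delta)$.

The outcome probabilities of such a component follow from (11) by inclusion–exclusion, and they are bounded below. Its squared Hellinger distance is therefore $O(\epsilon^{2D+2})$ for a single subject and $O(\Delta^2)$ otherwise. Squared Hellinger distance is subadditive over independent components. Averaging over the covariates gives
$$
\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le o(1)+C\big(n\epsilon^{2D+2}+n^2m^{-d}\Delta^2\big)^{1/2}\le o(1)+Cc_*^{K+1}.
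$$
For small $c_*$ and large $n$, this is at most $1/2$. Therefore
$$
\mathfrak M_n\ge\Delta/4\ge c\,n^{-2(K+1)\gamma/\{2(K+1)\gamma+1\}}.\qquad∎
$$

## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207, 425–517.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies* 49, 403–409.

Finkelstein, D. M. (1986). A proportional hazards model for interval-censored failure time data. *Biometrics* 42, 845–854.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

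Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95, 481–488.

Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica* 67, 1001–1028.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics* 35, 2589–2619.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Annals of Statistics* 24, 540–568.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

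Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations (2)* 17, 277–364.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *International Conference on Machine Learning.*

Prentice, R. L. and Gloeckler, L. A. (1978). Regression analysis of grouped survival data with application to breast cancer data. *Biometrics* 34, 57–67.

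Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association* 66, 524–533.

Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *Annals of Statistics* 50, 1348–1375.

Zhou, J., Zhang, Y. and Yu, Z. (2023). Partial linear Cox model with deep ReLU networks for interval-censored failure time data. arXiv preprint, July 2023.
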